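# Leader-Follower Density Control with Weakly Interacting Followers: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the local stability theorem of Di Lorenzo, Maffettone and di Bernardo for a controller with which leaders steer diffusing, mutually interacting followers on a circle. The theorem assumes a feasible target and an inequality under which diffusion dominates the interactions. We give a simpler proof by estimating the primitive of the density error. One identity removes the cubic term, so a linear differential inequality replaces the nonlinear comparison argument. The proof shows that convergence on the circle is global and exponential under the same hypotheses. For bounded kernels, it needs only a weaker inequality that involves no derivative of the kernel. We also give brief proofs of the feasibility criterion and of the higher-dimensional stability theorem. The latter remains local.

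## I. Introduction

In leader-follower density control, an actuated population moves so that a second, unactuated population settles into a prescribed distribution. Two questions arise: which distributions can the leaders sustain, and do the followers converge to them?

Di Lorenzo, Maffettone and di Bernardo [1] answer both questions for followers that interact with one another. They characterize the feasible targets $\bar\rho^F$ on the circle. They then prove convergence to a feasible target, for sufficiently small initial errors, provided that

$$
D\,(2-\|g_1\|_\infty)>F:=2\big(\|\bar\rho^F\|_2\|f^{FF}_x\|_2+\|\bar\rho^F_x\|_2\|f^{FF}\|_2\big). \tag{1}
$$

Here $D$ is the diffusion coefficient, $f^{FF}$ is the follower-follower kernel, and $g_1=(\log\bar\rho^F)_{xx}$.

The proof in [1] differentiates the squared $\mathcal L^2$ error. It imports a chain of estimates from [2] and bounds three further interaction terms, one of which is cubic in the error. That term leads to a nonlinear comparison equation, which is studied in a phase plane.

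We show that the cubic term can be avoided. If $E$ is a primitive of the error $\bar\rho^F-\rho^F$, then

$$
\int\rho^F|E|\,dx=\int\bar\rho^F|E|\,dx .
$$

The unknown density can therefore be exchanged for the target, at no cost, in the energy estimate for $E$.

### A. Related works and main contributions

The controller comes from [2], which proves global convergence for non-interacting followers when $\|g_1\|_\infty<2$. The interacting case is treated in [1], and we know of no other proof of its stability theorem.

When the leaders are at rest, the followers obey a McKean–Vlasov equation. For weak interactions, global convergence results are known for this equation: see [3] for the uniform state and [4, Props. 2.14 and 2.15] for smooth external potentials. The $\mathcal L^2$ argument of [4] needs the entire drift to be small relative to diffusion, which (1) does not guarantee. We use an estimate of that standard kind only in an auxiliary step, where no smallness is needed.

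Estimating the primitive of a perturbation is the classical antiderivative method for viscous shocks [5], [6]. Negative Sobolev norms also appear in the local stabilization of McKean–Vlasov equations [7]. The centered primitive on the circle underlies Watson's statistic [8], and the identity above is the same calculation that makes the Cramér–von Mises distance symmetric. What we add is the use of this identity to control the nonlocal term.

Our contributions are the following.

1. We prove the stability theorem of [1] on the circle using two energy estimates and a linear Grönwall inequality.
2. For feasible targets and bounded odd kernels on the circle, the same proof gives global exponential convergence, with $F$ in (1) replaced by the quantity $2\|\bar\rho^F\|_2\|f^{FF}\|_2\le F$.
3. We give short proofs of the other two theorems of [1]: the feasibility criterion, and local stability in dimensions two and three under the analogue of (1). These proofs streamline the arguments of [1].

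Section II fixes the model and Section III treats feasibility. Section IV contains the main proof, and Section V covers higher dimensions. No result of [1] or [2] is used in the proofs.

## II. Model and Problem Statement

On $\mathcal S=\mathbb R/2\pi\mathbb Z$, the leader and follower densities obey

$$
\rho^L_t+(\rho^Lu)_x=0,\qquad
\rho^F_t+(\rho^Fv)_x=D\rho^F_{xx},\qquad
v=f^{FL}*\rho^L+f^{FF}*\rho^F. \tag{2}
$$

Here $D>0$, $u$ is the control, and $*$ is circular convolution. The kernel $f^{FF}$ is bounded and odd. The kernel $f^{FL}$ is the odd periodic function given, for some $\ell>0$, by

$$
f^{FL}(x)=\frac{\sinh((\pi-x)/\ell)}{\sinh(\pi/\ell)},\qquad 0<x<2\pi .
$$

This is the repulsive kernel of [1], and $|f^{FL}|\le1$.

The densities are nonnegative. Their masses $M^L,M^F>0$ are conserved and sum to one. Consequently,

$$
\|v\|_\infty\le M^L+M^F\|f^{FF}\|_\infty\quad\text{at all times}. \tag{3}
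$$

As in [1], we study given solutions and do not discuss their existence. We allow any weak solution with $\rho^F\in C([0,\infty);\mathcal L^2)\cap \mathcal L^2_{\rm loc}([0,\infty);\mathcal H^1)$, which includes the $\mathcal H^2$ setting of [1]. By (3), $\rho^F_t\in\mathcal L^2_{\rm loc}([0,\infty);\mathcal H^{-1})$. The squared norms differentiated below are therefore absolutely continuous in time, and the energy identities hold for almost every $t$.

Integrals are over the whole spatial domain. For $\phi$ of zero mean, $\mathcal P\phi$ denotes its zero-mean primitive. We use two elementary inequalities:

$$
\|\phi\|_2\le\|\phi_x\|_2\quad\text{if }\phi\in\mathcal H^1,\ \int\phi=0,
\qquad\qquad
\|f*\phi\|_\infty\le\|f\|_2\|\phi\|_2 . \tag{4}
$$

The first is the Poincaré–Wirtinger inequality, and the second follows from Cauchy–Schwarz.

### A. Problem Statement

The target $\bar\rho^F\in\mathcal H^2(\mathcal S)$ is strictly positive and has mass $M^F$. The goal is to make $e^F=\bar\rho^F-\rho^F$ tend to zero in $\mathcal L^2(\mathcal S)$. We write

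$$
b=(\log\bar\rho^F)_x,\qquad g_1=b_x,\qquad \hat\rho^F=\bar\rho^F/M^F .
$$

## III. Feasibility Analysis

**Definition 1** ([1]). The problem is *feasible* if some density $\bar\rho^L\ge0$ of mass $M^L$ makes $\bar\rho^F$ a steady state of the follower equation in (2).

For $\phi\in\mathcal H^1$ of zero mean, let $\mathcal T\phi=\frac12\phi_x-\frac1{2\ell^2}\mathcal P\phi$. Define

$$
h_F=\mathcal T(f^{FF}*\hat\rho^F),\qquad H=\frac1{2\pi}+h_F,\qquad G=h_F-D\,\mathcal Tb .
$$

These are the functions denoted by the same letters in [1]. The normalization of $\mathcal P$ absorbs the integration constants that appear there.

**Theorem 1 (Feasibility; [1, Theorem 1]).** *For $M^L\in(0,1)$, the problem is feasible if and only if*

$$
\sup_{H>0}\frac GH\le M^L\le\inf_{H<0}\frac GH,\qquad\text{and}\qquad G\le0\ \text{ wherever } H=0 . \tag{5}
$$

*In that case $\bar\rho^L=M^LH-G$, and*

$$
f^{FL}*\bar\rho^L+f^{FF}*\bar\rho^F=Db . \tag{6}
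$$

A bound over an empty set imposes no constraint. Condition (5) is understood up to null sets, and pointwise if the target is $C^2$.

*Proof.* Let $\bar v$ be the left side of (6). The target is stationary exactly when $\bar\rho^F(\bar v-Db)$ is constant. Both $\bar v$ and $b$ have zero mean and $\bar\rho^F>0$, so this constant must vanish. Stationarity is thus equivalent to (6).

Convolution with $f^{FL}$ multiplies the $k$-th Fourier mode by $-2ik/(k^2+\ell^{-2})$. For $k\ne0$, the operator $\mathcal T$ multiplies it by the reciprocal. Hence the only solution of (6) with mass $M^L$ is

$$
\bar\rho^L=\frac{M^L}{2\pi}+D\,\mathcal Tb-(1-M^L)h_F=M^LH-G .
$$

Condition (5) says precisely that this function is nonnegative. ∎

## IV. Control Design

### A. Leader Control Design

Assume feasibility and put $e^L=\bar\rho^L-\rho^L$. For a gain $K>0$, the feedback of [1], [2] is

$$
\rho^Lu=-K\,\mathcal Pe^L . \tag{7}
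$$

It gives $e^L_t=-Ke^L$. The leader density is then a convex combination of its initial value and $\bar\rho^L$, so (7) determines $u$ whenever that initial value is positive. The field $w=f^{FL}*e^L$ satisfies

$$
\|w(t)\|_\infty\le\exp(-Kt)\,\|e^L(0)\|_1 . \tag{8}
$$

### B. Follower Stability Analysis

From now on, $\rho,\bar\rho,e,f$ stand for $\rho^F,\bar\rho^F,e^F,f^{FF}$. By (6), the followers' velocity is $v=Db-z$, where $z=f*e+w$. Since $\bar\rho_x=b\bar\rho$, equation (2) becomes

$$
e_t=\big(De_x-Dbe-\rho z\big)_x,\qquad \|z\|_\infty\le\|f\|_2\|e\|_2+\|w\|_\infty . \tag{9}
$$

The following observation handles the nonlinear term $\rho z$.

**Lemma 1.** *Let $\rho,\bar\rho\in\mathcal L^2(\mathcal S)$ have equal mass, with $\rho\ge0$, and let $E=\mathcal P(\bar\rho-\rho)$. For every bounded $z$,*

$$
\Big|\int\rho zE\Big|\le\|z\|_\infty\|\bar\rho\|_2\|E\|_2 .
$$

*Proof.* By periodicity, $\int(\bar\rho-\rho)|E|=\frac12\int(E|E|)_x=0$. Therefore

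$$
\Big|\int\rho zE\Big|\le\|z\|_\infty\int\rho|E|=\|z\|_\infty\int\bar\rho|E|\le\|z\|_\infty\|\bar\rho\|_2\|E\|_2 .\qquad ∎
$$

**Theorem 2 (Global Stability of Follower Dynamics).** *Consider (2) on $\mathcal S$ with the feedback (7) and a bounded odd kernel $f^{FF}$. Suppose that the problem is feasible and that*

$$
a:=D\,(2-\|g_1\|_\infty)-2\|\bar\rho^F\|_2\|f^{FF}\|_2>0 . \tag{10}
$$

*For every $0<\lambda<\min\{a,2K\}$ there is a constant $\Gamma$, independent of the initial densities, such that every solution satisfies*

$$
\|e^F(t)\|_2^2\le\Gamma\exp(-\lambda t)\big(\|e^F(0)\|_2^2+\|e^L(0)\|_1^2\big),\qquad t\ge0 . \tag{11}
$$

*Condition (1) implies (10), so this contains Theorem 2 of [1].*

*Proof.* Let $E=\mathcal Pe$, so that $\|E\|_2\le\|e\|_2$ by (4). By (9), $E_t$ equals $De_x-Dbe-\rho z$ up to a function of time alone. That function drops out when we multiply by $E$ and integrate, since $E$ has zero mean. Integration by parts, Lemma 1 and the bound on $z$ in (9) give

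$$
\begin{aligned}
\frac{d}{dt}\|E\|_2^2&=-2D\|e\|_2^2+D\int g_1E^2-2\int\rho zE\\
&\le-a\|e\|_2^2+2\|\bar\rho\|_2\|w\|_\infty\|e\|_2 .
\end{aligned}\tag{12}
$$

A crude bound suffices for $e$ itself. Multiply (9) by $e$, use $Dbe+\rho z=ve+\bar\rho z$, and complete the square:

$$
\begin{aligned}
\frac{d}{dt}\|e\|_2^2&=-2D\|e_x\|_2^2+2\int e_x\,(ve+\bar\rho z)\\
&\le\frac1{2D}\|ve+\bar\rho z\|_2^2\le c\,\big(\|e\|_2^2+\|w\|_\infty^2\big).
\end{aligned}\tag{13}
$$

By (3) and (9), the constant $c$ does not depend on the initial densities.

Choose $\varepsilon>0$ with $a-(1+c)\varepsilon\ge(1+\varepsilon)\lambda$, and set $V=\|E\|_2^2+\varepsilon\|e\|_2^2$. Then

$$
\varepsilon\|e\|_2^2\le V\le(1+\varepsilon)\|e\|_2^2 .
$$

The last term of (12) is at most $\varepsilon\|e\|_2^2+\varepsilon^{-1}\|\bar\rho\|_2^2\|w\|_\infty^2$. Adding $\varepsilon$ times (13) to (12) therefore gives

$$
\dot V\le-\lambda V+c'\|w\|_\infty^2,\qquad c'=\varepsilon c+\varepsilon^{-1}\|\bar\rho\|_2^2 . \tag{14}
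$$

Integrating with the help of (8), we obtain

$$
V(t)\le\exp(-\lambda t)\Big(V(0)+\frac{c'\,\|e^L(0)\|_1^2}{2K-\lambda}\Big),
$$

which proves (11).

Finally, (1) requires $f\in\mathcal H^1$. An odd kernel has zero mean, so (4) gives $2\|\bar\rho\|_2\|f\|_2\le2\|\bar\rho\|_2\|f_x\|_2\le F$. Hence (1) implies (10). ∎

**Remark 1 (Input-to-state stability).** The derivation of (14) does not use the feedback (7). It applies to any nonnegative leader density of mass $M^L$, with $\|w\|_\infty\le\|e^L\|_1$. Under (10), the follower error is thus input-to-state stable with respect to the leader error. The conclusions of [1] list convergence-rate estimates of this type as an open problem.

**Remark 2 (Kernels with a jump).** In (1), $f_x$ is a weak derivative, since the proof in [1] uses $(f*e)_x=f_x*e$. The Morse kernels considered there generally jump at the origin, in which case $F=\infty$. Condition (10) remains meaningful for them.

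### C. Example

A uniform target is always feasible, with uniform leaders. When $w=0$, the linearization of (9) at this target has the eigenfunction $\cos x$, with eigenvalue

$$
-D-\frac{M^F}{2\pi}\int f(y)\sin y\,dy .
$$

For $f(x)=-\sin x$, condition (10) reads $D>M^F/\sqrt2$, while the target is linearly unstable for $D<M^F/2$. So the constant 2 in front of the interaction term in (10) cannot be lowered by more than a factor $\sqrt2$.

For $f(x)=-\cos(x/2)$ on $(0,2\pi)$, which jumps at the origin, the target is linearly unstable for $D<4M^F/(3\pi)$. Using the pointwise derivative of $f$ in (1) would give the condition $D>M^F/(2\sqrt2)$. The value $D=0.4M^F$ satisfies both inequalities. Jumps therefore cannot be ignored when evaluating $F$.

## V. Extension to Higher Dimensions

Consider the vector version of (2) on $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $d=2,3$, with bounded kernels $\mathbf f^{FL}$ and $\mathbf f=\mathbf f^{FF}$ and a strictly positive target $\bar\rho\in\mathcal H^2(\Omega)$. The solution class is that of Section II. Put $\mathbf b=\nabla\log\bar\rho$ and $G_1=\nabla\cdot\mathbf b$.

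Following [1], the feasible leader reference is one that satisfies

$$
\mathbf f^{FL}*\bar\rho^L+\mathbf f*\bar\rho=D\mathbf b , \tag{15}
$$

and the feedback imposes $e^L_t=-Ke^L$. With $\mathbf w=\mathbf f^{FL}*e^L$, the follower error obeys

$$
e_t=\nabla\cdot\big(D\nabla e-De\,\mathbf b-\rho\,(\mathbf f*e+\mathbf w)\big). \tag{16}
$$

Lemma 1 is specific to one dimension. The local result nevertheless follows from a linear differential inequality. Both inequalities in (4) hold on $\Omega$, with $\nabla\phi$ in place of $\phi_x$.

**Theorem 3 (Local Stability; [1, Theorem 3]).** *Assume (15), and suppose that*

$$
\alpha:=D(2-\|G_1\|_\infty)-F>0,\qquad F:=2\big(\|\bar\rho\|_2\|\nabla\cdot\mathbf f\|_2+\|\nabla\bar\rho\|_2\|\mathbf f\|_2\big).
$$

*Fix $R>0$ with $R\|\mathbf f\|_2\le\alpha/4$, and let $c=4\alpha^{-1}(\|\bar\rho\|_2+R)^2\|\mathbf f^{FL}\|_\infty^2$. If*

$$
Q:=\|e(0)\|_2^2+\frac{c}{2K}\|e^L(0)\|_1^2<R^2 , \tag{17}
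$$

*then $\|e(t)\|_2^2\le Q$ for all $t\ge0$, and $\|e(t)\|_2\to0$ exponentially.*

*Proof.* Write $\rho(\mathbf f*e+\mathbf w)=\bar\rho\,(\mathbf f*e)+\mathbf q$, where $\mathbf q=\rho\mathbf w-e\,(\mathbf f*e)$. Multiplying (16) by $e$ and integrating by parts gives

$$
\frac d{dt}\|e\|_2^2=-2D\|\nabla e\|_2^2-D\int G_1e^2-2\int e\,\nabla\cdot\big(\bar\rho\,(\mathbf f*e)\big)+2\int\mathbf q\cdot\nabla e .
$$

By the product rule and (4), the third term is at most $F\|e\|_2^2$. The Poincaré–Wirtinger and Young inequalities then yield

$$
\frac d{dt}\|e\|_2^2\le-\alpha\|\nabla e\|_2^2+2\|\mathbf q\|_2\|\nabla e\|_2\le-\frac\alpha2\|e\|_2^2+\frac2\alpha\|\mathbf q\|_2^2 .
$$

As long as $\|e\|_2\le R$, we have $\|\mathbf q\|_2\le\frac\alpha4\|e\|_2+(\|\bar\rho\|_2+R)\|\mathbf w\|_\infty$, and hence

$$
\frac d{dt}\|e\|_2^2\le-\frac\alpha4\|e\|_2^2+c\exp(-2Kt)\,\|e^L(0)\|_1^2 . \tag{18}
$$

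Integrating (18) gives $\|e\|_2^2\le Q<R^2$, so by continuity $\|e\|_2$ never reaches $R$. Thus (18) holds for almost every $t\ge0$, and Grönwall's inequality gives exponential decay. ∎

**Remark 3 (Meaning of "local").** Condition (17) requires the leaders' initial error to be small as well, or the gain to be large. The argument in [1] also needs a restriction of this kind. In the variable $s=\|e\|_2$, its comparison equation is

$$
2\dot s=\big(-\alpha+\beta\exp(-Kt)\big)s+\gamma\exp(-Kt)+\delta s^2,\qquad \beta,\gamma,\delta>0,
$$

where $\gamma$ measures the leaders' initial mismatch. For large $\gamma$, its solutions blow up however small $s(0)>0$ is. On the circle, Theorem 2 removes the restriction on both errors.

## VI. Conclusions

On the circle, the energy estimate for the primitive of the follower error closes without a cubic term. This shortens the stability proof of [1] and gives global exponential convergence to any feasible target satisfying (10), a condition implied by (1).

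Condition (10) is only sufficient, and our results concern the continuum model and not finite swarms. We have not determined whether the hypotheses of Theorem 3 imply global convergence in dimensions two and three.
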